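# Certifying a Ranking from Two, Three and Four Noisy Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The agreement between noisy rankings can be observed, but their agreement with the true ranking cannot. We ask how precisely the first determines the second. The data are $k$ rankings of $N$ independently sampled objects, produced by agents who are independent and identically distributed given the objects. We construct confidence intervals for Kendall's $\tau$ and for the Top-K-List overlap with the true ranking, where $K/N$ is fixed. The intervals use only the permutations, and their coverage requires no noise model. When the noise happens to be additive Gaussian and the scores are bounded, the optimal worst-case length of such an interval is of order $(\log N)^{-1/4}$ for two rankings. For three rankings it lies between $(\log N)^{-1/2}$ and $(\log N)^{-1/3}$. For every fixed $k\ge4$ it is of order $\log\log N/\log N$, which cannot be improved even if the numerical measurements and the noise distribution are revealed.

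## 1 Introduction

When two laboratories rank the same genes, or two committees rank the same candidates, their lists disagree. The disagreement is easy to measure. What one wants to know, however, is how far each list is from the truth.

Zuk, Ein-Dor and Domany [1] calculated this for scores observed with additive Gaussian noise, using Kendall's $\tau$ and the Top-K-List overlap. Their calculation takes the noise level and the score distribution as input, and in their application the latter is fitted by a Gaussian. They closed by proposing the study of overlaps between several noisy rankings, begun for two gene lists in [2]. Other ways of passing from reproducibility to accuracy, from Spearman's correction for attenuation [3] to copula mixtures [4], also take a measurement model on trust.

We ask whether the rankings can certify their own reliability. We require a confidence interval that remains valid when every object has its own arbitrary measurement distribution. We then ask how short it can be when the model of [1] is in fact correct, with bounded scores. The answer depends sharply on the number of rankings.

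| Rankings | Order of the optimal length |
|---|---|
| 1 | $1$ |
| 2 | $(\log N)^{-1/4}$ |
| 3 | between $(\log N)^{-1/2}$ and $(\log N)^{-1/3}$ |
| any fixed $k\ge 4$ | $\log\log N/\log N$ |

Thus the second, third and fourth rankings each improve the exponent, and the fifth does not. In terms of the rate, four bare permutations are as good as the numerical data together with the correct noise model.

The closest earlier work concerns exact uniqueness. Kotlarski [5] identified an additive model from two numerical measurements. For finite mixtures, Vandermeulen and Scott [6] showed that four draws per object determine a mixture with linearly independent components, that three need not, and that two suffice under joint irreducibility. Consistent estimators were given in [7], and tail conditions were used for two-component mixtures in [8]. Zheng and Zhou [9] used Hardy's uncertainty principle to prove Newman's conjecture [10] that one Gaussian pair forces an infinite exchangeable sequence to be Gaussian; see [11] for other families. We know of no earlier rates for the present problem.

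Several ideas are borrowed. Our upper bound for two rankings is a quantitative relative of the argument in [9]. The upper bound for four and the lower bound for three follow the pattern of [6]. The rate $\log\log N/\log N$, and the moment matching behind it, are familiar when the Gaussian noise is known [12, 13]. The main new steps are the control of the zeros of a random generating function (Sec. 3.3) and the construction showing that the exponent $1/4$ is exact (Sec. 4.3).

Section 2 formulates the problem and states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 considers gene selection with dependent genes, and Section 6 discusses what remains open.

## 2 Problem Representation

A *model* $P$ is the law of a random probability measure $\mu$ on $\mathbb R$ for which $F(s)=E\,\mu(-\infty,s]$ is continuous. The objects are i.i.d. copies $\mu_1,\dots,\mu_N$. Given the objects, the measurements $s_{ij}\sim\mu_i$ are independent. Agent $j\in\{1,\dots,k\}$ reports only the ranking of $s_{1j},\dots,s_{Nj}$.

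The *quality* of an object is its expected percentile, $\rho(\mu)=\int F\,d\mu$. The true ranking sorts the objects by quality, with ties broken at random. Let $V$ be an object's percentile in this ordering of the population. Then $V$ is uniform on $(0,1)$, and $\rho$ is a nondecreasing function of $V$.

In the *Gaussian model* $P_q$ of [1], $\mu=N(r,1)$ with $r\sim q$, where the noise level is taken as the unit. Here $\rho$ is strictly increasing in $r$, so the true ranking is the usual one. Throughout, $q$ is an arbitrary distribution on a fixed interval $[-L,L]$.

### 2.1 Permutation Similarity Measures

Fix $\alpha=K/N\in(0,1)$. For large $N$, the two measures of agreement between one agent and the truth converge to

$$\tau(P)=\Pr\big((V-V')(s-s')>0\big),\qquad f(P)=\Pr\big(F(s)>1-\alpha\mid V>1-\alpha\big).$$

Here $s\sim\mu$, and primes denote an independent object. We write $\theta$ for either measure.

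Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. Put $D(t)=\Phi(t/\sqrt2)-\frac12$ and $p(t)=\Phi(t-s_\alpha)$, where $s_\alpha$ is the $(1-\alpha)$-quantile of the marginal $F_q$ of $P_q$. Then

$$\tau(P_q)=\tfrac12+E|D(r-r')|,\qquad \alpha f(P_q)=\min_{|b|\le L}\big\{\alpha p(b)+E(p(r)-p(b))_+\big\}.\tag{1}$$

The minimum is attained at any $(1-\alpha)$-quantile of $q$.

### 2.2 The Interval and Its Length

Fix $\delta\in(0,1/3)$. An interval computed from the $k$ rankings is *valid* if it contains $\theta(P)$ with probability at least $1-\delta$ under every model $P$. Let $W_k(N)$ be the infimum of all $w$ for which some valid interval has length at most $w$, with probability at least $1-\delta$, under every $P_q$.

The positive constants $c,C$ may change from line to line and depend only on $L,\alpha,\delta,k$.

**Theorem 1.** *For both $\theta=\tau$ and $\theta=f$, and all large $N$,*

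$$W_1\asymp1,\qquad W_2\asymp(\log N)^{-1/4},\qquad c(\log N)^{-1/2}\le W_3\le C(\log N)^{-1/3},$$

$$W_k\asymp\frac{\log\log N}{\log N}\quad\text{for every fixed }k\ge4.$$

*The lower bounds also hold for intervals that use the numerical measurements. For $k\ge4$ the lower bound holds even if coverage is required only under the Gaussian models.*

The interval is obtained by the standard device of inverting a uniform confidence band. Let $C_P$ be the joint distribution function of $(F(s_{i1}),\dots,F(s_{ik}))$. Let $\hat C$ be the empirical distribution function of the $N$ vectors of ranks, counted from the bottom and divided by $N$. Put

$$\epsilon_N=(k+1)\left(\sqrt{\frac{\log(2N^k/\delta)}{2N}}+\frac kN\right).$$

We report the smallest closed interval containing

$$\{\theta(P):\ \|C_P-\hat C\|_\infty\le\epsilon_N\}.\tag{2}$$

To check validity, apply Hoeffding's inequality on the grid $\{1/N,\dots,1\}^k$. With probability at least $1-\delta$, the empirical distribution function of the vectors $(F(s_{ij}))_j$ is uniformly within $\epsilon_N/(k+1)$ of $C_P$. Each normalized rank is then within the same distance of $F(s_{ij})$. Since $C_P$ is 1-Lipschitz in each coordinate, $\|\hat C-C_P\|_\infty\le\epsilon_N$.

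The upper bounds in Theorem 1 therefore follow from the next result, with $\epsilon=2\epsilon_N$.

**Theorem 2.** *Let $P$ be any model with $\|C_P-C_{P_q}\|_\infty\le\epsilon$, where $\epsilon$ is sufficiently small, and put $\lambda=\log(1/\epsilon)$. Then $|\theta(P)-\theta(P_q)|$ is at most $C\lambda^{-1/4}$ for $k=2$, at most $C\lambda^{-1/3}$ for $k=3$, and at most $C\lambda^{-1}\log\lambda$ for $k\ge4$.*

## 3 Analytical Solution

### 3.1 Reduction to fitted scores

It suffices to fit a score $x$ to every object, so that $\mu$ is close to $N(x,1)$ and the law of $x$ is close to $q$.

**Lemma 1.** *Let $x$ be an integrable random variable defined jointly with $\mu\sim P$, and put $d=\sup_s|\mu(-\infty,s]-\Phi(s-x)|$. If*

$$E\,d\le\eta,\qquad \sup_b|E(x-b)_+-E(r-b)_+|\le\eta,\tag{3}$$

*then $|\theta(P)-\theta(P_q)|\le C\eta$.*

*Proof.* Taking $b=\pm L$ and $b\to-\infty$ gives $E(|x|-L)_+\le3\eta$. We may therefore clip $x$ to $[-L,L]$, at the cost of a constant factor in $\eta$. Writing a function $\chi$ as a constant plus a superposition of the functions $(\cdot-b)_+$, we get

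$$|E\chi(x)-E\chi(r)|\le C\eta\tag{4}$$

whenever $\chi'$ has supremum and total variation $O(1)$ on $[-L,L]$. In particular $\|F-F_q\|_\infty\le C\eta$.

For two objects, the conditional probability of $s>s'$ is within $d+d'$ of $\frac12+D(x-x')$. Averaging over the second object gives

$$|\rho-\rho_0(x)|\le d+C\eta,\qquad \rho_0(t)=\tfrac12+ED(t-r).$$

On $[-L,L]$ we have $\rho_0'\ge c$. So if $V$ and $x$ order the two objects differently, then $|x-x'|\le C(d+d'+\eta)$. Hence $\tau(P)=\frac12+E|D(x-x')|+O(\eta)$. Two applications of (4) prove the claim for $\tau$.

For $f$, the events $\{F(s)>1-\alpha\}$ and $\{s>s_\alpha\}$ are nested, and their probabilities differ by $O(\eta)$. Thus

$$\alpha f(P)=E\,1_\Gamma\, p(x)+O(\eta),\qquad \Gamma=\{V>1-\alpha\}.$$

Choose $b\in[-L,L]$ and an event $\Gamma_0$ of probability $\alpha$ with $\{x>b\}\subset\Gamma_0\subset\{x\ge b\}$. Then

$$0\le E(1_{\Gamma_0}-1_\Gamma)p(x)=E|1_{\Gamma_0}-1_\Gamma|\,|p(x)-p(b)|\le C\,E(1_{\Gamma_0}-1_\Gamma)\rho_0(x)\le C\eta.$$

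The last step uses $E(1_{\Gamma_0}-1_\Gamma)\rho\le0$. Finally, $E\,1_{\Gamma_0}p(x)$ is the minimum in (1) with $x$ in place of $r$, and (4) applies to every term of this minimum. ∎

### 3.2 Generating functions

Let $P$ be as in Theorem 2. Applying $F_q^{-1}\circ F$ to the measurements changes neither $C_P$ nor $\theta(P)$, so we assume $F=F_q$. Define

$$\tilde\mu(z)=\int e^{zs}\mu(ds),\qquad H(z)=e^{-z^2/2}\tilde\mu(z),\qquad M(z)=Ee^{zr},\qquad x=H'(0).$$

Almost surely $H$ is entire and positive on $\mathbb R$, with $H(0)=1$. Its supremum on any compact set has all moments. Also $EH=M$, and so $Ex=Er$. In the Gaussian model $H(z)=e^{xz}$, and our aim is to show that this holds approximately under $P$.

**Lemma 2.** *Put $R=\sqrt\lambda/20$. For $j\le\min(k,4)$ and $|z_1|,\dots,|z_j|\le R$,*

$$\Big|E\prod_{i\le j}H(z_i)-M\Big(\sum_{i\le j} z_i\Big)\Big|\le\epsilon^{1/6}.\tag{5}$$

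*Moreover, $E|\tilde\mu(iy)|^2\le e^{-y^2}+\epsilon^{1/5}$ for real $|y|\le\lambda$.*

*Proof.* Let $|\mathrm{Re}\,z_i|\le R$ and $|z_i|\le\lambda$. We compare $E\prod\tilde\mu(z_i)=E\prod e^{z_is_i}$ in the two models, where the $s_i$ are measurements of one object.

Clip each $s_i$ to $[-T,T]$, with $T=\sqrt\lambda$. The clipped exponential equals $e^{zT}-\int_{-T}^Tze^{zb}1\{s\le b\}\,db$. The joint distribution functions differ by at most $\epsilon$, so the clipped expectations differ by at most

$$\epsilon\, e^{4RT}(1+2T\lambda)^4=\epsilon^{4/5-o(1)}.$$

By Hölder's inequality, clipping changes either expectation by at most

$$2\big(Ee^{8R|s|}\big)^{1/2}\big(4\Pr(|s|>T)\big)^{1/2}\le Ce^{16R^2+4RL-(T-L)^2/4}=\epsilon^{0.21-o(1)}.$$

The total difference is at most $\epsilon^{1/5}$. Taking $z_{1,2}=\pm iy$ gives the second claim. For (5), multiply by $\prod e^{-z_i^2/2}$, whose modulus is at most $e^{2R^2}=\epsilon^{-1/200}$. ∎

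### 3.3 Two and three rankings

**Lemma 3.** *Let $k\in\{2,3\}$ and $m=R^{1-1/k}$. Then $E|H(iy)-e^{ixy}|\le Cy^2/m^2$ for real $|y|\le m$.*

*Proof.* We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

*Step 1: a growth bound.* For $2\le j\le k$ put

$$G_j(z)=\prod_{l=0}^{j-1}H(e^{2\pi il/j}z).$$

This function is nonnegative on the $2j$ rays where $z^j$ is real. Indeed, its values there have the form $H(t)H(-t)$, $|H(it)|^2$ or $H(t)|H(e^{2\pi i/3}t)|^2$, with $t$ real. The arguments of $H$ in the product sum to zero, so (5) gives

$$E|G_j(z)|\le2\qquad(z^j\in\mathbb R,\ |z|\le R).\tag{6}$$

On the whole disc $|z|\le R$, (5) gives $E|H(z)|^2\le2e^{2LR}$. By Hölder's inequality the same bound holds for $E|G_k|^{2/k}$.

The function $\log E|G_k|^{2/k}$ is subharmonic, since averages of log-subharmonic functions are log-subharmonic. In a sector of radius $R$ and angle $\pi/k$, the arc has harmonic measure at most $\frac4\pi(|z|/R)^k$ at $z$. Since $m^k=R^{k-1}$, the maximum principle gives

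$$E|G_k(z)|^{2/k}\le2\exp\big(3L(|z|/m)^k\big),\qquad|z|\le R.\tag{7}$$

*Step 2: the zeros.* Let $z_l$ be the zeros of $H$, listed with multiplicity, and let $Z(t)$ count those with $|z_l|<t$. By Jensen's formula, the mean of $\log|H|$ on $|z|=t$ is

$$J(t)=\sum_{|z_l|<t}\log(t/|z_l|)\ge0.$$

The mean of $\log|G_k|^{2/k}$ on the same circle is $2J(t)$. Hence (7) and convexity give $Ee^{2J(t)}\le2\exp(3L(t/m)^k)$. Since $Z(t)\log2\le J(2t)$,

$$\|Z(t)\|_2\le C\big(1+(t/m)^k\big),\qquad t\le R/2.\tag{8}$$

Put $S_1=\sum_{|z_l|<m}(m/|z_l|)^2$. There are no real zeros, so the zeros come in conjugate pairs. Each pair in $|z|<m$ contributes a factor $(2m/|z_l|)^2\ge4$ to $e^{J(2m)}$. A product of such numbers is at least their sum. Thus $S_1\le e^{J(2m)}$, and $\|S_1\|_2\le C$.

*Step 3: coefficients of order above $k$.* For $|z|<m$ write

$$H(z)=\exp\Big(\sum_{j\ge1}h_jz^j\Big)\prod_{|z_l|<m}(1-z/z_l),\qquad h_j\in\mathbb R.\tag{9}$$

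The Poisson–Jensen formula at radius $t=R/2$ gives the $j$-th Taylor coefficient of $\log H$ as

$$\frac1{\pi t^j}\int_0^{2\pi}\log|H(te^{iu})|\,e^{-iju}du-\frac1j\sum_{|z_l|<t}\big(z_l^{-j}-(\bar z_l/t^2)^j\big).$$

Let $I$ be the mean of $\big|\log|H|\big|$ on this circle. For every $j>k$ it follows that

$$m^j|h_j|\le S_2:=(m/t)^{k+1}\big(2I+Z(t)\big)+\sum_{m\le|z_l|<t}(m/|z_l|)^{k+1}.$$

Since $J(t)\ge0$, $I$ is at most twice the mean of $\log^+|H|$. Hence $\|I\|_2\le CR$. Also $\|Z(t)\|_2\le CR$ and $(m/R)^k=1/R$. Splitting the last sum into dyadic annuli and using (8), we obtain $\|S_2\|_2\le C$.

*Step 4: coefficients of order $2\le j\le k$.* Choose a ray on which $z^j$ is real and $h_jz^j\ge0$. Only coefficients whose index is a multiple of $j$ survive in $G_j$, and $2j>k$. So for $m/4\le|z|\le m/2$ on this ray,

$$\log|G_j(z)|\ge j|h_j||z|^j-CS_2+\sum_{|z_l|<m}\log\frac{\big||z|^j-|z_l|^j\big|}{m^j}.$$

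Average over this segment. The last sum has at most $S_1$ terms, each with average at least $-C$. By (6), the average of $\log^+|G_j|$ has bounded $L^2$ norm. Hence $\|m^jh_j\|_2\le C$.

*Step 5: conclusion.* The variable $S=1+S_1+\sup_{j\ge2}m^j|h_j|$ satisfies $ES^2\le C$. If $Sy^2/m^2\le1/4$, then (9) gives $|\log H(iy)-ixy|\le3Sy^2/m^2$, and therefore

$$|H(iy)-e^{ixy}|\le CSy^2/m^2.$$

The complementary event has probability at most $Cy^4/m^4$. Since $E|H(iy)|^2\le2$, it contributes at most $Cy^2/m^2$ by the Cauchy–Schwarz inequality. ∎

We can now prove Theorem 2 for $k=2,3$. Esseen's smoothing inequality states that, for every $u>0$,

$$d\le\frac1\pi\int_{-u}^u\frac{|\tilde\mu(iy)-e^{ixy-y^2/2}|}{|y|}\,dy+\frac Cu.\tag{10}$$

With $u=m$, Lemma 3 gives $Ed\le C/m$. Since $EH=M$, it also gives

$$|Ee^{ixy}-Ee^{iry}|\le\min(2,Cy^2/m^2)\qquad\text{for all real }y.$$

Using $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos ty)y^{-2}dy$ and $Ex=Er$, we obtain (3) with $\eta=C/m$. Lemma 1 finishes the proof, because $m\asymp\lambda^{1/4}$ for $k=2$ and $m\asymp\lambda^{1/3}$ for $k=3$.

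### 3.4 Four rankings

With four rankings, the error in the functional equation of the exponential becomes observable. Expanding the square and applying (5) gives

$$E|H(z+w)-H(z)H(w)|^2\le4\epsilon^{1/6},\qquad|z|,|w|\le R/2.$$

Cauchy's formula on $|w|=1$ yields $\|H'(z)-xH(z)\|_2\le2\epsilon^{1/12}$. Integrating the derivative of $e^{-ixy}H(iy)$, we get

$$E|H(iy)-e^{ixy}|\le2\epsilon^{1/12}|y|,\qquad|y|\le R/2.\tag{11}$$

Apply (10) with $u=\lambda$, using (11) for $|y|\le R/2$ and the second part of Lemma 2 elsewhere. This gives $Ed\le C/\lambda$.

It remains to compare the laws of $x$ and $r$. The function $Ee^{zx}-M(z)$ is bounded by $C$ on $|z|\le2$, because $x$ is the mean of $\mu$. By (11), it is $O(\epsilon^{1/12})$ on the vertical diameter. The two-constants theorem in each half-disc bounds it by $C\epsilon^c$ on $|z|\le1$. Thus

$$|Ex^j-Er^j|\le C\,j!\,\epsilon^c\qquad\text{for all }j.$$

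Take $n=\lfloor c'\lambda/\log\lambda\rfloor$, with $c'$ so small that these differences are at most $\epsilon^{c/2}$ for $j\le2n$.

Let $\chi$ be 1-Lipschitz with $\chi(0)=0$. Jackson's theorem gives a polynomial $Q$ of degree at most $n$ within $C/n$ of $\chi$ on $[-4L,4L]$. Its coefficients are at most $C^n$ in absolute value. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$|\chi(t)-Q(t)|\le C/n+C\big(t/(2L)\big)^{2n}\qquad(t\in\mathbb R).$$

Therefore

$$|E\chi(x)-E\chi(r)|\le C/n+C4^{-n}+C^n\epsilon^{c/2}\le C/n.$$

So (3) holds with $\eta=C/n$, and the proof of Theorem 2 is complete. ∎

## 4 Lower Bounds

Suppose that, under each of two models $P^\pm$, the $k$ measurements of one object have a law within $o(1/N)$ in total variation of their law under some $P_q$. Under $P_q$, a valid interval then contains both $\theta(P^+)$ and $\theta(P^-)$ with probability at least $1-2\delta-o(1)>\delta$. Hence

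$$W_k(N)\ge|\theta(P^+)-\theta(P^-)|.\tag{12}$$

This argument applies equally to intervals that use the measurements.

### 4.1 One ranking, and four or more

For $k=1$, take a nonrandom $\mu$ with distribution function $F_q$, or a point mass at a location drawn from $F_q$. These give $(\tau,f)=(\frac12,\alpha)$ and $(1,1)$ respectively, so $W_1\ge c$.

For $k\ge4$, put $n=\lceil3\log N/\log\log N\rceil$. By Bernstein's theorem on the approximation of $|t|$, and duality, there are distributions $q_\pm$ on $[-L,L]$ with the same first $n$ moments and $\int|t|\,d(q_+-q_-)\ge c/n$ (see [12]). Let $P^\pm$ be the Gaussian models with score distributions $(1-\beta)\delta_0+\beta q_\pm$, where $\beta<\min(\alpha,1-\alpha)$ is a small constant.

Consider the two densities of one object's measurements with respect to $N(0,I_k)$. Their squared $L^2$ distance is

$$\beta^2\sum_{j>n}\frac{k^j}{j!}\Big(\int t^j\,d(q_+-q_-)\Big)^2\le N^{-3+o(1)}.$$

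So (12) applies, and the two thresholds $s_\alpha$ differ by $o(1/N)$.

By Jackson's theorem, integration against $q_+-q_-$ gives $O(1/n)$ for Lipschitz functions and $O(1/n^2)$ for functions with Lipschitz derivative. Both $|D(t)|-D'(0)|t|$ and $(p(t)-p(0))_+-p'(0)t_+$ are of the second kind. The minimum in (1) is attained at $b=0$. Hence

$$\tau(P^+)-\tau(P^-)\ge(c\beta-C\beta^2)/n-o(1/n),\qquad f(P^+)-f(P^-)\ge c\beta/n-o(1/n).$$

This proves the lower bound for $k\ge4$, using only Gaussian models.

### 4.2 Signed mixtures and three rankings

With high probability, no measurement exceeds $T=L+2\sqrt{\log N}$ in absolute value. We may therefore build objects from *signed* mixtures of Gaussians, provided that they are nonnegative on $[-T,T]$.

**Lemma 4.** *Let $\ell=\ell_N\to0$ with $\ell\ge1/N$. Let $\nu^\pm$ be random signed measures of total mass one, with means $Y^\pm$. Assume the following.*

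*(a) $E(\nu^+)^{\otimes k}=E(\nu^-)^{\otimes k}=\int\delta_\xi^{\otimes k}\,q_0(d\xi)$ for a probability measure $q_0$.*

*(b) The supports of $\nu^\pm$ and $q_0$, and the values of $Y^\pm$, lie in $[-L/\ell,L/\ell]$. Also $\int(1+(\xi-Y^\pm)^2)\,d|\nu^\pm|\le C$ and $E(Y^\pm)^4\le C$.*

*(c) $\int\varphi(s-\ell\xi)\,\nu^\pm(d\xi)\ge0$ for $|s|\le T$.*

*(d) The function $\Delta(b)=E(Y^+-b)_+-E(Y^--b)_+$ satisfies $\sup_b|\Delta(b)|\ge c$.*

*Then $W_k(N)\ge c\ell$ for large $N$.*

*Proof.* For either sign, let $g(s)$ be the function in (c), and let $\mu$ be its normalized positive part. Then $\|\mu-g\|_1\le2\int g_-\le CN^{-2}$. By (a), the law of $k$ measurements is within $CN^{-2}$ of that in the Gaussian model with scores $\ell\xi$, $\xi\sim q_0$. Taylor's formula shows that $d\le C\ell^2$ for the fitted score $x=\ell Y^\pm$.

Conditions (a) and (b) imply

$$EY^+=EY^-,\qquad|\Delta(b)|\le C|b|^{-3}.\tag{13}$$

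So $|\Delta(b)|\ge c$ at some $|b|\le C$. In all three models, replace each object by $N(\ell b,1)$ with probability $1-\beta$, where $\beta<\min(\alpha,1-\alpha)$. Call the two resulting alternatives $P^\pm$. Let $\bar Y^\pm$ equal $b$ for a replaced object and $Y^\pm$ otherwise.

Apply Lemma 1 with the law of $\ell\bar Y^\pm$ as the score distribution, and expand (1) in $\ell$. Omitting the superscripts, we get

$$\tau=\tfrac12+\ell D'(0)\,E|\bar Y-\bar Y'|+O(\ell^2),$$

$$f=\alpha+\frac{\ell\,\varphi(\Phi^{-1}(\alpha))}{\alpha}\big(\alpha b+E(\bar Y-b)_+-\alpha E\bar Y\big)+O(\ell^2).$$

Between the two signs, $E|\bar Y-\bar Y'|$ differs by $4\beta(1-\beta)\Delta(b)+O(\beta^2)$. The bracket in the second formula differs by $\beta\Delta(b)$. Choose a small constant $\beta$ and apply (12). ∎

For $k=3$, take $\ell=1/(2T)$ and

$$\nu^\pm=\tfrac12(1+Y^\pm)\delta_1+\tfrac12(1-Y^\pm)\delta_{-1}.$$

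Let $Y^-$ be uniform on $\{-1,1\}$. Let $Y^+$ take the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. Their first three moments agree, which gives (a), and (b) is clear. Condition (c) follows from $\sqrt2\tanh\frac12<1$, and (d) holds at $b=0$. Thus $W_3\ge c(\log N)^{-1/2}$.

### 4.3 Two rankings

For $k=2$ we must reach the larger scale $\ell\asymp T^{-1/2}$. We use a convolution kernel whose Laplace transform is bounded on both axes and grows between them, as (7) permits. The tools are classical: products of sinc functions, and Fejér–Riesz factorization.

Write $\check\kappa$ for the reflection of a measure $\kappa$. In this section $\tilde\kappa(z)=\int e^{-z\xi}\kappa(d\xi)$.

**Lemma 5.** *For every large $m$ there are real signed measures $\kappa_1,\kappa_2$ and a real continuous function $\psi$, all supported in $[-Cm,Cm]$, with the following properties. The constants are absolute.*

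*(i) $\kappa_1*\check\kappa_1+\kappa_2*\check\kappa_2=\delta_0$, $\ \int(1+|\xi|)^5d|\kappa_j|\le C$, and $|\psi(\xi)|\le C(1+|\xi|)^{-3}$.*

*(ii) For $|t|\le m$, $0\le\ell\le1/m$ and all $v$,*

$$\big|\big(\kappa_j*(\psi\,e^{t\xi-\ell^2\xi^2/2})\big)(v)\big|\le Ce^{tv}(1+|v|)^{-3}.$$

*(iii) $\int_{-1}^1|(\xi\kappa_1)*\psi|^3\,dv\ge c$.*

*Proof. The first kernel.* With $\operatorname{sinc}u=\sin u/u$, define

$$\Psi(z)=e^{-z^4/m^2}\prod_{j\ge1}\operatorname{sinc}(z^2/j^{3/2}).$$

Since $|\operatorname{sinc}u|\le e^{|\mathrm{Im}\,u|}\min(1,1/|u|)$, for $z=t+iy$ we have

$$|\Psi(z)|\le C\exp\big(6|ty|-c|z|^{4/3}-\mathrm{Re}\,z^4/m^2\big).$$

Here $\mathrm{Re}\,z^4=t^4-6t^2y^2+y^4\ge\max(t^4/2-17y^4,\,-8t^4)$. This gives four bounds:

- For $|t|\le1$, $\ |\Psi|\le Ce^{-c|y|^{4/3}}$.
- For $|t|\le3m$, $\ |\Psi|\le e^{Cm^2-c|y|^{4/3}}$.
- For $|y|\le4$, $\ |\Psi|\le C$.
- For $|y|\le m$, $\ |\Psi|\le C\exp(Cm^{2/3}|y|^{4/3})$, by maximizing over $t$.

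By Fourier inversion and shifts of contour, $\Psi=\tilde\kappa$ for a real even function $\kappa$ with

$$|\kappa(\xi)|\le\min\big(Ce^{-|\xi|},\ e^{Cm^2-3m|\xi|}\big).$$

For a large constant $C_1$, restricting $\kappa$ to $[-C_1m,C_1m]$ changes its transform by at most $1$ on $|t|\le2m$. Let $\kappa_1$ be this restriction multiplied by a small constant $\gamma>0$, chosen so that $\int(1+|\xi|)^5|\kappa_1|\le\frac12$.

*The second kernel.* We work in the convolution algebra of measures with weight $(1+|\xi|)^5$. The even function $-\sum_{j\ge1}\kappa_1^{*2j}/j$ has norm below $1$. Let $h$ be its restriction to $(0,\infty)$, and let $\kappa_2=\exp_*(h)$ be the convolution exponential. Then $\kappa_2*\check\kappa_2=\delta_0-\kappa_1*\kappa_1$, which is the identity in (i). Equivalently,

$$\kappa_2=(\delta_0-\kappa_1*\kappa_1)*\exp_*(-\check h).$$

The two formulas for $\kappa_2$ show that it is supported in $[0,2C_1m]$. They also give $|\tilde\kappa_2|\le e$ for $t\ge0$, and $|\tilde\kappa_2|\le e(1+|\tilde\kappa_1|^2)$ for $t\le0$.

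Put $\omega(y)=\min(m^2,m^{2/3}|y|^{4/3})$. For some constant $C_2$ and $j=1,2$, we have shown that

$$|\tilde\kappa_j(t+iy)|\le C\exp\big(C_2\,\omega(y)\,1\{|y|>4\}\big),\qquad|t|\le2m.\tag{14}$$

*The window.* Set $C_3=7C_2+1$. For $j\le\lceil C_3m^2\rceil$ put $a_j=e\,(C_3m^{2/3}/j)^{3/4}$, so that $\sum a_j\le Cm$. Let $U_1$ have density proportional to $\prod_j\operatorname{sinc}^2(a_jy)$. Its characteristic function $\chi$ is real and is supported in $[-Cm,Cm]$.

The normalizing integral is at least $c/m$. Also $a_j|y|\ge e$ whenever $j\le C_3\omega(y)$. Using one sinc factor for each such $j$, and the spare factors with $j=1,2$, we bound the density of $U_1$ by

$$Cm\,y^{-2}e^{-C_3\omega(y)}.\tag{15}$$

Fix a smooth, even, nonzero function $\zeta\ge0$ supported in $[-1,1]$. Put $\psi_0(\xi)=\int e^{iu\xi}\zeta(u)\,du$ and $\psi=\psi_0\chi$. This completes (i).

*Proof of (ii).* Let $U_2$ be an independent standard Gaussian, and put $U=U_1+\ell U_2$. The convolution in (ii) equals

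$$E\Big[e^{(t+iU)v}\int\zeta(u)\,\tilde\kappa_j(t+iU+iu)\,e^{iuv}\,du\Big].$$

Integrate by parts three times, and apply Cauchy's estimates and (14) on unit discs. The modulus is at most

$$Ce^{tv}(1+|v|)^{-3}\,E\exp\big(C_2\,\omega(|U|+2)\,1\{|U|>2\}\big).$$

If $|U|>2$, then $U_*=\max(|U_1|,\ell|U_2|)>1$ and $\omega(|U|+2)\le7\omega(U_*)$. By (15), the case $U_*=|U_1|$ contributes at most $Cme^{-m^{2/3}}$ to the expectation. The other case contributes at most $E\exp(7C_2m^{-4/3}U_2^2)\le C$.

*Proof of (iii).* As $m\to\infty$, (15) gives $U_1\to0$ in probability, so $\chi\to1$ pointwise. Also $\kappa\to\kappa_\infty$ pointwise, where $\tilde\kappa_\infty$ is the sinc product in $\Psi$. By dominated convergence, $(\xi\kappa_1)*\psi$ converges boundedly to $\gamma(\xi\kappa_\infty)*\psi_0$. The Fourier transform of the limit is a nonzero multiple of $\zeta(u)\tilde\kappa_\infty'(iu)$. The limit is therefore a nonzero entire function, and (iii) follows. ∎

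We now construct the measures for Lemma 4. Choose $C_4$ so that $\psi$ and $|\kappa_j|*|\psi|$ are supported in $[-C_4m,C_4m]$. Take $m=c\sqrt T$ and $\ell=m/T$, with $c$ so small that $\ell\le1/m$ and $\ell(C_4m+1)\le L$.

For $j\in\{1,2\}$ and $|v|\le C_4m$, define a signed measure $\sigma=\sigma_{j,v}$ by $\int g\,d\sigma=(\kappa_j*(\psi g))(v)$. Put

$$A=\int d\sigma,\qquad B=\int(\xi-v)\,d\sigma=-((\xi\kappa_j)*\psi)(v),\qquad\Omega=C_5(1+|v|)^{-3}.$$

If the constant $C_5$ is large enough, then

$$\int(1+(\xi-v)^2)\,d|\sigma|\le\frac\Omega{10},\qquad\Big|\int\varphi(s-\ell\xi)\,d\sigma\Big|\le\frac\Omega2\,\varphi(s-\ell v)\quad(|s|\le T).\tag{16}$$

The first bound follows from (i), and gives $|A|,|B|\le\Omega/10$. The second follows from (ii) with $t=\ell s$, since $\varphi(s-\ell\xi)=\varphi(s)e^{t\xi-\ell^2\xi^2/2}$ and $|\ell v|\le L$.

Let $X_0$ equal $2$ with probability $\frac15$ and $-\frac12$ otherwise. It has mean $0$ and variance $1$. For the two alternatives take $X=\pm\operatorname{sgn}(B)X_0$, with $\operatorname{sgn}0=1$. Draw $(j,v,X_0)$ with density proportional to $(\Omega+XA)^2$ with respect to the product of counting measure, Lebesgue measure on $[-C_4m,C_4m]$, and the law of $X_0$. Set

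$$\nu^\pm=\frac{\Omega\,\delta_v+X\sigma}{\Omega+XA},\qquad\text{so that}\qquad Y^\pm=v+\frac{XB}{\Omega+XA}.$$

For either sign, the identity in (i) shows that $E\,\nu^\pm\otimes\nu^\pm$ is proportional to

$$\sum_j\int\big(\Omega^2\,\delta_v\otimes\delta_v+\sigma\otimes\sigma\big)\,dv=\int\delta_v\otimes\delta_v\,\big(2\Omega^2+\psi(v)^2\big)\,dv.$$

This proves (a). The common normalizing constant lies between two positive constants. Conditions (b) and (c) follow from (16), since $|Y^\pm-v|\le\frac14$ and $\int v^4\Omega^2dv\le C$.

For (d) we compare third moments. The quantity $(\Omega+XA)^2(Y^\pm)^3$ is a quadratic polynomial in $X$, plus $X^3B^3/(\Omega+XA)$. The polynomial has the same average over $X_0$ for both signs. The remaining term has average at least $|B|^3/\Omega$ for the plus sign, and at most $-|B|^3/\Omega$ for the minus sign. By (iii),

$$6\int b\,\Delta(b)\,db=E(Y^+)^3-E(Y^-)^3\ge c.$$

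Together with (13), which used only (a) and (b), this forces $\sup|\Delta|\ge c$.

Lemma 4 now gives $W_2\ge c\ell\asymp(\log N)^{-1/4}$. The proof of Theorem 1 is complete. ∎

## 5 An Application to Gene Selection

Suppose that $k$ independent studies of equal size sample the same patient population, and that each publishes a full ranking of the genes by signed correlation with outcome. Under the Fisher approximation used in [1], the transformed correlations follow a Gaussian model. The interval (2) needs neither these correlations nor a fitted score distribution, and its coverage does not rely on the Fisher approximation.

Genes are correlated, but our upper bounds used independence between objects only in Hoeffding's inequality. Suppose that each gene marginally follows the model $P$, that there are no ties within a study, and that the genes fall into independent blocks of size at most $n_0$. The dependence within a block may be arbitrary. Then (2) remains valid if the quantity under the square root in $\epsilon_N$ is multiplied by $n_0$.

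Theorem 2 depends only on $\log(1/\epsilon)$. Hence, for $n_0\le N^{1-a}$ with fixed $a>0$, all the upper bounds keep their order, with constants that now also depend on $a$.

## 6 Discussion

We have shown that the reliability calculated in [1] can be certified from the rankings alone, without assuming the noise model, when the true scores are bounded and the noise is Gaussian. An interval of length $w$ requires $\log N\asymp w^{-4}$ with two rankings, and $\log N\asymp w^{-1}\log(1/w)$ with four.

We have not found the exact exponent for three rankings. Our bounds place it in $[1/3,1/2]$, strictly between the exponents for two and for four. All the rates are asymptotic and worst-case over $q$. We have not evaluated the constants at realistic $N$, and we do not give an efficient algorithm for computing (2). Other open directions are smooth score distributions, agents of unequal precision, and a number of rankings that grows with $N$.
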